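# Order, Counting, and Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single attention layer learns about word order from its positional encoding, and over the reals such an encoding can carry unlimited information. What softmax attention can do with this information is not known exactly, even for one layer and even for regular languages.

We answer this question for one layer and all languages with a blank token, that is, a token that can be inserted or deleted freely. We allow exact arithmetic and arbitrary embeddings. Such a language is recognized if and only if, for some $k$, membership is decided by the order of the first $k$ and last $k$ occurrences of each token, together with polynomial inequalities on the token counts. For regular languages with a blank, we also let the transformer grow with the input length $n$. The size required is then constant, $\Theta(\log n)$, or $n^{\Theta(1)}$, and the case can be read off an automaton in polynomial time.

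## 1 Introduction

Suppose you are training a model to read a long log. Most lines are irrelevant, the answer depends on the order of the others, and the model keeps getting it wrong. A natural suspect is the positional encoding, so you replace sinusoids by rotations, and then rotations by learned vectors. There is no end to the encodings you could try. It would be better to know beforehand whether any of them can work.

We study this question for one softmax attention layer followed by a feed-forward network. Irrelevant lines are modelled by a *blank* token, also called a neutral letter, and we call languages with a blank *padded*. They include PARITY, the word problem of every finite monoid, and state tracking for every automaton with an idle move. They are also the standard setting for asking what arbitrary positional information adds to a model. In logic this is known as the Crane Beach problem (Barrington et al., 2005).

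Exact descriptions of transformers are known mainly when attention is hard or numbers are rounded. Yang, Chiang and Angluin (2024) identified masked hard-attention transformers with the star-free languages. Li and Cotterell (2025) and Yang, Cadilhac and Chiang (2025) characterized softmax transformers under two rounding conventions. Without rounding, Sälzer et al. (2026) showed that multi-layer transformers express polynomial conditions on token counts, which do not involve order. An exact characterization of softmax attention is among the open questions in the survey of Strobl et al. (2024).

For one layer there are lower bounds for particular tasks. Sanford, Hsu and Telgarsky (2023) used communication complexity, which requires limited precision. Kozachinskiy et al. (2025) removed this requirement with a shattering argument, the Split-VC dimension. Neither method applies to PARITY. That case was settled by Kozachinskiy, Steifer and Wałęga (2026). They observed that one layer evaluates a fixed first-order formula over the reals on a few sums, and deduced that its average sensitivity is small. Hsu (2026) gave further bounds for PARITY.

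All of these are necessary conditions. They leave open which languages one layer does recognize, and whether there are other obstacles.

**Our results.** We solve this problem for padded languages. The *$k$-skeleton* of a word keeps only the first $k$ and the last $k$ occurrences of each non-blank token. We prove that a padded language is recognized by a one-layer transformer if and only if it is decided by a skeleton and by polynomial inequalities on the counts (Theorem 6). For example, the padded version of $a^nb^nc^n$ is recognized, while that of $a^nb^na^n$ is not, whatever the encoding. The construction needs one hidden ReLU layer and a length-independent embedding. It also shows that the necessary condition of Kozachinskiy, Steifer and Wałęga is sufficient, for all languages (Theorem 13).

Our second result classifies padded regular languages by the size of the transformer they need (Theorem 14). Skeletons go back to Tesson and Thérien (2005), who proved a trichotomy for simultaneous communication. Our hardest class corresponds to theirs, but the other two differ. PARITY needs constant communication and a transformer of logarithmic size. For the flip-flop language it is the other way round.

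We do not treat deeper models. For regular languages without a blank we obtain the general criterion of Theorem 13, but no decision procedure.

**Organization of the paper.** Section 2 gives the definitions. Section 3 proves that one layer sees only skeletons and counts, and Section 4 gives the matching construction. Section 5 treats regular languages.

## 2 Background

**Basic Notation.** We fix a finite alphabet $\Sigma$ and write $[\cdot]$ for an indicator. Constants in $O(\cdot)$ may depend on $\Sigma$ and on the language. A language $L\subseteq\Sigma^*$ is *padded*, with blank $\square\in\Sigma$, if $u\square v\in L\iff uv\in L$ for all $u,v$. The elements of $\Gamma=\Sigma\setminus\{\square\}$ are *letters*, and $\#x\in\mathbb N^\Gamma$ is the vector of letter counts of $x$. The *padded version* of a language over $\Gamma$ consists of the words that belong to it once blanks are deleted.

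**Transformers.** A one-layer transformer maps $x\in\Sigma^n$ to vectors $\alpha_i=E(x_i,i,n)\in\mathbb R^d$, where the embedding $E$ is an arbitrary function. Its heads $h=1,\dots,H$ compute

$$
o_h=\frac{\sum_{i=1}^n \exp\langle K_h\alpha_i,Q_h\alpha_n\rangle\,V_h\alpha_i}{\sum_{i=1}^n\exp\langle K_h\alpha_i,Q_h\alpha_n\rangle}.
$$

It accepts if $\mathcal N(\alpha_n+W_O(o_1,\dots,o_H))>0$. Here $K_h,Q_h,V_h,W_O$ are matrices and $\mathcal N$ is a network with $U$ gates. Each gate applies ReLU to an affine function of the inputs and of earlier gates, and the output of $\mathcal N$ is another such affine function. The *size* of the transformer is $Hd+U$. It *recognizes* $L$ if it is correct on all nonempty words.

This is the model of Kozachinskiy, Steifer and Wałęga, except that $\mathcal N$ may be deep. Only position $n$ issues a query, so causal masking changes nothing. For the same reason, relative and rotary encodings can be absorbed into $E$ by enlarging $d$.

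**Logic over the Reals.** A set $A\subseteq\mathbb R^r$ is *semialgebraic* if membership in it is determined by the signs, in $\{-,0,+\}$, of finitely many real polynomials. By the Tarski–Seidenberg theorem, these are exactly the sets that are first-order definable in $(\mathbb R,<,+,\cdot)$ with real constants.

We say that $A$ *represents $L$ at length $n$* if there are maps $w_1,\dots,w_n\colon\Sigma\to\mathbb R^r$ such that

$$
x\in L\iff w_1(x_1)+\dots+w_n(x_n)\in A\qquad\text{for all }x\in\Sigma^n.
$$

The maps may depend on $n$. We say that $A$ *shatters $k$ points* if there are vectors $y_1,\dots,y_k$ and $z_\tau$, for $\tau\in\{0,1\}^k$, such that $z_\tau+y_t\in A\iff\tau_t=1$.

**Theorem 1** (Warren, 1968; Pollack and Roy, 1993). *Any $m$ polynomials of degree at most $D\ge1$ in $r$ variables take at most $(CDm)^r$ sign vectors, where $C$ is an absolute constant.*

Suppose $A$ is described by polynomials $P_1,\dots,P_s$ of degree at most $D$ and shatters $k$ points. Applying Theorem 1 to the polynomials $z\mapsto P_j(z+y_t)$ gives

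$$
2^k\le (CDsk)^r. \tag{1}
$$

**Sensitivity.** The *average sensitivity* $as(f)$ of $f\colon\{0,1\}^n\to\{0,1\}$ is the expected number of single-bit flips that change $f$ at a uniformly random input. We use the following sharpening of a theorem of Kane (2014), and only for the logarithmic lower bound in Section 5.

**Theorem 2** (OpenAI, 2026). *If $f=[P\ge0]$ for a real polynomial $P$ of degree at most $D$, then $as(f)\le 8D\sqrt n$.*

**Skeletons.** Let $k\ge1$. An occurrence of a letter $a$ is *$k$-inner* if at least $k$ occurrences of $a$ precede it and at least $k$ follow it. Deleting all blanks and all $k$-inner occurrences from $x$ gives $\mathrm{skel}_k(x)$. For instance, $\mathrm{skel}_1(abacabb)=abcab$. There are finitely many $k$-skeletons.

We call $L$ a *skeleton language* if, for some $k$, membership depends only on $\mathrm{skel}_k(x)$. We call it a *skeleton-count language* if, for some $k$, there are semialgebraic sets $A_\sigma\subseteq\mathbb R^\Gamma$ with

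$$
x\in L\iff \#x\in A_{\mathrm{skel}_k(x)}.
$$

Finally, $L$ is *$k$-swappable* if $uabv\in L\iff ubav\in L$ whenever $a,b$ are letters and each of $u,v$ contains $a$ at least $k$ times. It is *swappable* if this holds for some $k$.

**Lemma 3.** *Let $L$ be padded and $k$-swappable. Put $\sigma=\mathrm{skel}_k(x)$ and $m=\#x-\#\sigma$. Let $\sigma[m]$ be obtained from $\sigma$ by inserting $a^{m_a}$ directly after the $k$-th $a$, for each letter $a$ with $m_a>0$. Then $x\in L\iff\sigma[m]\in L$.*

*Proof.* Delete the blanks. For each letter $a$ in turn, move its inner occurrences to the left until they directly follow the $k$-th $a$. Each step swaps an inner $a$ with a different letter, so it preserves membership. The other occurrences keep their relative order, and the final word is $\sigma[m]$. ∎

## 3 One-layer Transformers See Only Skeletons and Counts

Our starting point is the structural lemma of Kozachinskiy, Steifer and Wałęga. We restate it for a general alphabet and keep track of the size.

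**Lemma 4.** *For every one-layer transformer of size $S$, one semialgebraic set represents its language at every length. This set lies in dimension $O(S)$ and is described by $2^{O(S)}$ polynomials of degree $O(S)$.*

The maps $w_i$ in this lemma are arbitrary. The main step is to show that, for a padded language, inner occurrences can be given weights that do not depend on their positions.

**Lemma 5.** *Let $L$ be padded. Suppose that a set $A\subseteq\mathbb R^r$ represents $L$ at every length and does not shatter $k$ points. Then $L$ is $k$-swappable. Moreover, for every $k$-skeleton $\sigma$ and every $N\ge1$ there is an affine map $T_N\colon\mathbb R^\Gamma\to\mathbb R^r$ such that*

$$
x\in L\iff T_N(\#x)\in A
$$

*for all words $x$ with $k$-skeleton $\sigma$ and at most $N$ letters.*

From it we derive the "only if" part of the characterization. The "if" part is proved in Section 4.

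**Theorem 6.** *A padded language is recognized by a one-layer transformer if and only if it is a skeleton-count language.*

**Corollary 7.** *One-layer transformers recognize the padded versions of $\{a^nb^nc^n\}$ and $\{a^nb^{n^2}\}$. They do not recognize those of $\{a^nb^na^n\}$, of $\{a^nb^{2^n}\}$, or of the language of balanced brackets.*

*Proof.* The first two languages are decided by the 1-skeleton and polynomial equations on the counts.

Skeleton-count languages are swappable, since moving an inner occurrence past another letter changes neither the skeleton nor the counts. Swappability fails for $a^nb^na^n$, with $u=a^{n-1}$ and $v=b^{n-1}a^n$. It fails for brackets $a,b$, with $u=v=(ab)^k$.

Finally, for large $n$ the words $a^nb^{2^n}$ and $a^nb^{2^n+1}$ have the same $k$-skeleton, and any fixed polynomial has the same sign at their count vectors. ∎

**Remark 8.** Both hypotheses of Theorem 6 matter. Two layers compute PARITY (Chiang and Cholak, 2022), which is not a skeleton-count language.

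Without a blank, one layer recognizes $a^*b^*a^*$. Indeed, with $s_j=\sum_{i:x_i=b}i^j$, the $b$'s are consecutive exactly when $12(s_0s_2-s_1^2)=s_0^2(s_0^2-1)$, so Theorem 13 below applies. Yet $a^mb^{2m}a^m$ and $a^{m-1}b^mab^ma^m$ have the same counts and, for $m>k$, the same $k$-skeleton.

### 3.1 Proof of Lemma 4

For each $b\in\Sigma$, form the numerators and denominators of all heads with the query computed from $E(b,n,n)$. Add the coordinates of $\alpha_n$ and the indicators $[x_n=b]$. These are $O(S)$ numbers, and each is a sum over $i$ of a function of $x_i$.

Fix $b$, and fix which gates are active. The input to any gate, and the output of $\mathcal N$, is then affine in $\alpha_n$ and in the head outputs. Multiplying it by the $H$ positive denominators gives a polynomial of degree at most $H+1$ in our sums, with the same sign. There are at most $|\Sigma|(U+1)2^U$ such polynomials, and they do not depend on $n$.

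Their signs, with those of the indicators, determine acceptance: read off the last token, and then find the state of each gate in order. ∎

### 3.2 Proof of Lemma 5

The idea is to evaluate a representation on inputs with several letters in one position. These inputs are not words, but the sums still make sense.

A *pile* is a multiset of letters. We identify a letter with a pile of size one, and the blank with the empty pile. A *layout* is a sequence $(\mu_1,\dots,\mu_n)$ of piles, and its *reading* is the sequence of its nonempty piles. Given a representation at length $n$, the *value* of a layout is

$$
\sum_{i=1}^n w_i(\square)+\sum_{i=1}^n\sum_{a\in\Gamma}\mu_i(a)\bigl(w_i(a)-w_i(\square)\bigr).
$$

This is an affine function of the layout, and on words it equals $\sum_iw_i(x_i)$. A layout is *accepted* if its value lies in $A$.

A representation is *$M$-uniform* if, for layouts whose piles have size at most $M$, acceptance depends only on the reading. Every representation of a padded language is 1-uniform. Larger $M$ can be obtained from Ramsey's theorem, as in the collapse results of Benedikt et al. (1998).

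**Lemma 9.** *If $A$ represents a padded language at every length, then for all $M$ and $n$ it has an $M$-uniform representation at length $n$.*

*Proof.* Take a representation at a large length $n'$. For $\ell\le n$, color each set $I$ of $\ell$ positions as follows. Its color is the set of sequences of $\ell$ nonempty piles, each of size at most $M$, that are accepted when placed in order on $I$ with all other positions empty.

The number of colors does not depend on $n'$. For large $n'$, applying Ramsey's theorem once for each $\ell$ gives a set $J$ of $n$ positions in which subsets of equal size have equal colors.

Keep only the positions of $J$, and add the constant $\sum_{i\notin J}w_i(\square)$ to one of the remaining maps. This amounts to filling the other positions with blanks. The result therefore represents the same language, and it is $M$-uniform. ∎

The next lemma is a shattering argument in the spirit of Kozachinskiy et al. (2025), applied to layouts. A sequence of piles is *$a$-free* if none of its piles is the single letter $a$.

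**Lemma 10.** *Consider an $M$-uniform representation at length $n$ by a set $A$ that does not shatter $k$ points. Let $u,v$ be sequences of nonempty piles, each containing the single letter $a$ at least $k$ times, whose $a$-free factors have length at most $g$. Let $\mu$ be a nonempty pile, and let $\beta_0,\beta_1$ be two of the three sequences*

$$
a\,\mu,\qquad (a+\mu),\qquad \mu\,a,
$$

*where $a+\mu$ is one merged pile. Suppose that all piles of $u\beta_0v$ and $u\beta_1v$ have size at most $M$, and that $n\ge|u|+|v|+k(g+3)$. Then these two readings are both accepted or both rejected.*

*Proof.* Suppose that $u\beta_1v$ is accepted and $u\beta_0v$ is not. Reserve $k$ *slots* of three consecutive positions. Leave $|u|$ free positions before the first slot, $g$ between consecutive slots, and $|v|$ after the last. If $\mu$ occupies the middle of a slot, then adding $a$ on the left, in the middle or on the right produces the three displayed sequences.

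For $\tau\in\{0,1\}^k$, let the layout $Z_\tau$ contain one $a$ in each slot $j$, at the place that corresponds to $\beta_{\tau_j}$, and nothing else.

For $t\le k$, write

$$
u=u_0\,a\,u_1\cdots a\,u_{t-1},\qquad v=v_t\,a\,v_{t+1}\cdots a\,v_k,
$$

displaying the last $t-1$ single $a$'s of $u$ and the first $k-t$ of $v$. Let the layout $Y_t$ contain $\mu$ in the middle of slot $t$ and $u_0$ before slot 1. After slot $j$ it contains $u_j$ if $j<t$, and $v_j$ if $j\ge t$. The pieces between slots are $a$-free, so they fit.

The position-wise sum $Z_\tau+Y_t$ reads $u\beta_{\tau_t}v$, so it is accepted exactly when $\tau_t=1$. Values are affine, so its value has the form $z_\tau+y_t$. Thus $A$ shatters $k$ points, a contradiction. ∎

We now prove Lemma 5. Lemma 10, with $M=1$, $\beta_0=ab$, $\beta_1=ba$ and $n$ large, shows that $L$ is $k$-swappable.

Fix $\sigma$ and $N$, and take an $N$-uniform representation at length $n=(k+1)(N+3)+|\Gamma|$. Let $x$ have skeleton $\sigma$ and at most $N$ letters, and put $m=\#x-\#\sigma$. By Lemma 3, $x\in L$ exactly when the reading $\sigma[m]$ is accepted.

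Merge each inserted block $a^{m_a}$ into one pile, one letter at a time. Throughout, $k$ single $a$'s remain on each side of the block. Lemma 10, with $g=N$, shows that no merge changes acceptance.

The resulting reading is $\sigma$ with a pile of $m_a$ copies of $a$ after the $k$-th $a$, for each $a$ with $m_a>0$. Assign fixed positions to the letters of $\sigma$ and to these piles, leaving a position empty when $m_a=0$. The value of this layout is an affine function of $m$, and hence of $\#x$. We take this function as $T_N$. ∎

### 3.3 Deriving Theorem 6 from Lemma 5

It remains to remove the dependence on $N$. We use a known fact on limits of semialgebraic sets, a special case of a theorem of Marker and Steinhorn (1994). A direct proof is in the Appendix.

**Lemma 11.** *Every sequence $Q_1,Q_2,\dots$ of polynomials of bounded degree in fixed variables has a subsequence with the following property. There are polynomials $R_1,\dots,R_t$ such that, at every point $z$, the sign of $Q_N(z)$ is eventually the sign of the first nonzero number among $R_1(z),\dots,R_t(z)$, or zero if there is none.*

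Let a one-layer transformer recognize the padded language $L$. Take $A$ from Lemma 4, described by polynomials $P_1,\dots,P_s$. By (1), there is a $k$ such that $A$ does not shatter $k$ points, so Lemma 5 applies.

Fix a $k$-skeleton $\sigma$. Apply Lemma 11 to the sequences $(P_j\circ T_N)_N$ for $j=1,\dots,s$ in turn. Along the final subsequence, each sign is eventually constant at every point. Hence

$$
A_\sigma=\{z\in\mathbb R^\Gamma: T_N(z)\in A\text{ for all large $N$ in the subsequence}\}
$$

is determined by the signs of finitely many polynomials.

A word $x$ with skeleton $\sigma$ satisfies $x\in L\iff T_N(\#x)\in A$ for all $N\ge|x|$. Therefore $x\in L\iff\#x\in A_\sigma$, and $L$ is a skeleton-count language. ∎

## 4 A Transformer Construction for Skeletons and Counts

A head can easily attend to the first or the last occurrence of a letter. It is less clear how to locate the third occurrence without a second layer. We recover it from power sums through Newton's identities, a device familiar from networks on sets (Zaheer et al., 2017).

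**Lemma 12.** *Every skeleton-count language is represented at all lengths by one semialgebraic set, with maps $w_i$ that do not depend on $n$ and satisfy $\|w_i(a)\|_\infty\le e^{ci}$ for a constant $c\ge0$.*

*Proof.* Let $\rho=1/(8k)$. We use the sums

$$
p_{a,j}=\sum_{i:\,x_i=a}\rho^{ij},\qquad a\in\Gamma,\quad -k\le j\le k.
$$

The sums with $j=0$ are the counts.

Let $i_1<i_2<\cdots$ be the positions of $a$. Let $e_j$ be the $j$-th elementary symmetric polynomial in $\rho^{i_1},\rho^{i_2},\dots$, with $e_0=1$. By Newton's identities, $e_j$ is a fixed polynomial in $p_{a,1},\dots,p_{a,j}$. In each term of $e_j$, the $t$-th smallest position is at least $i_t$. So, if $j\le k$ and $a$ occurs at least $j$ times,

$$
\rho^{i_1+\dots+i_j}\le e_j\le\prod_{t=1}^j\frac{\rho^{i_t}}{1-\rho}\le\frac87\,\rho^{i_1+\dots+i_j}.
$$

Thus $e_j/e_{j-1}$ is within a factor $8/7$ of $\rho^{i_j}$. Define $e'_j$ in the same way from the numbers $\rho^{-i_1},\rho^{-i_2},\dots$. By symmetry, $e'_{j-1}/e'_j$ is within a factor $8/7$ of $\rho^{i}$, where $i$ is the position of the $j$-th last $a$.

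Let $\xi$ and $\xi'$ be two such estimates, of $\rho^i$ and $\rho^{i'}$. If $i<i'$, then $\xi/\xi'\ge8(7/8)^2>2$. Otherwise $\xi/\xi'\le(8/7)^2<2$. So first-order formulas in the sums compare any two positions of the skeleton, and the counts tell which of these positions exist.

Hence "$\mathrm{skel}_k(x)=\sigma$ and $\#x\in A_\sigma$" is a first-order condition on the sums. Take the disjunction over $\sigma$ and eliminate quantifiers. ∎

The network $\mathcal N$ cannot multiply, so it cannot evaluate these polynomials itself. The next theorem, a converse to Lemma 4, obtains the products from the softmax denominators. With Lemma 12 it completes the proof of Theorem 6.

**Theorem 13.** *Let $L$ be any language that one semialgebraic set represents at every length. Then $L$ is recognized by a one-layer transformer with a single hidden ReLU layer.*

*If the maps $w_i$ do not depend on $n$ and $\|w_i(a)\|_\infty\le e^{ci}$ with $c\ge0$, then the embedding can be chosen independent of $n$, with one coordinate equal to $i$ and all others bounded.*

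*Proof.* We prove the second statement. For the first, use the same construction with $c=0$ and let the embedding depend on $n$. Write $\ell(x)=\sum_iw_i(x_i)$, and let $P_1,\dots,P_s$ describe the set. We assume $n\ge2$ until the last paragraph.

*Reduction to powers of sums.* Choose $\eta_n\in(0,1]$ below every nonzero value $|P_j(\ell(x))|$ with $x\in\Sigma^n$, and put $\eta_1=0$. As in the sensitivity proof of Kozachinskiy, Steifer and Wałęga, the $2s$ numbers $P_j(\ell(x))\pm\eta_n$ are nonzero and their signs determine membership.

For a subset $J$ of these $2s$ expressions, let $R_J$ be their product, with $R_\varnothing=1$. Every function of signs is a linear combination of products of signs. So there are constants $c_J$, independent of $n$, with

$$
[x\in L]=\sum_Jc_J\,[R_J>0]. \tag{2}
$$

For each possible first token $a\in\Sigma$, put $y^a_1=0$ and

$$
y^a_i=\bigl(w_i(x_i)+[i=2]\,w_1(a),\ \ \eta_i-\eta_{i-1},\ \ [i=2]\bigr)\qquad(i\ge2).
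$$

If $x_1=a$, the sum $y^a=\sum_iy_i^a$ equals $(\ell(x),\eta_n,1)$. Using the last coordinate, write every $R_J$ as a homogeneous polynomial in this vector, of one common degree $D\ge1$. The $D$-th powers of linear functionals span such polynomials. Hence there are finitely many functionals $\lambda$ and constants $c_{J,\lambda}$ with

$$
R_J=\sum_\lambda c_{J,\lambda}\,\lambda(y^a)^D\qquad\text{when }x_1=a.
$$

*The heads.* We use one head for each $a$, each $\lambda$ and each $t\in\{0,\dots,D\}$. Put $g_i=e^{-ci}\lambda(y_i^a)$, a bounded function of $(x_i,i)$. Let $\varepsilon_n\in(0,1]$ be a number chosen below. At position $i$ the head has the value $[i=1,\ x_i=a]$ and the attention score

$$
ci+\sum_{j=1}^D\frac{(-1)^{j-1}}{j}\,(t\varepsilon_ng_i)^j.
$$

This score is the inner product of the key $(i,g_i,\dots,g_i^D)$ with a fixed linear image of $(1,\varepsilon_n,\dots,\varepsilon_n^D)$. So it suffices that the embedding at position $i$ contains $1$, $i$, the values, and these powers of $g_i$ and $\varepsilon_i$.

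Fix $n$ and let $\varepsilon=\varepsilon_n\to0$. The error terms below may depend on $n$. The sum in the score is a Taylor polynomial of $\ln(1+t\varepsilon g_i)$, so position $i$ has weight $e^{ci}+t\varepsilon\lambda(y_i^a)+O(\varepsilon^{D+1})$. Since $g_1=0$, the head outputs

$$
o_{a,\lambda,t}=\frac{[x_1=a]\,e^c}{Z_n+t\varepsilon\lambda(y^a)+O(\varepsilon^{D+1})},\qquad Z_n=\sum_{i=1}^ne^{ci}.
$$

We isolate the $D$-th power by a finite difference, as is customary in approximation theory (Pinkus, 1999). The sum $\sum_t(-1)^t\binom Dtt^j$ equals $0$ for $j<D$ and $(-1)^DD!$ for $j=D$. Expanding the fraction in powers of $\varepsilon$ therefore gives

$$
F_{a,J}:=\sum_{\lambda,t}c_{J,\lambda}(-1)^t\binom Dt o_{a,\lambda,t}
=[x_1=a]\,\frac{e^cD!\,\varepsilon^D}{Z_n^{D+1}}\bigl(R_J+O(\varepsilon)\bigr).
$$

The coefficients on the left do not depend on $n$. So $W_O$ can write the numbers $F_{a,J}$ into coordinates where the embedding is zero.

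*The hidden layer.* There are finitely many words of length $n$, and $R_J\ne0$ on each. Choose $\varepsilon_n$ so small that $F_{a,J}$ has the sign of $R_J$ whenever $x_1=a$. The heads at length $n$ read no other $\varepsilon_i$, so these choices do not interfere.

Choose $\theta_n\in(0,1]$ below all nonzero values $|F_{a,J}|$, and store it in the embedding of position $n$. Then

$$
\mathrm{ReLU}(F_{a,J})-\mathrm{ReLU}(F_{a,J}-\theta_n)=\theta_n\,[x_1=a]\,[R_J>0].
$$

Sum over $a$ and $J$ with coefficients $c_J$, and subtract $\theta_n/2$. By (2), the result is $\theta_n([x\in L]-1/2)$, which has the required sign.

For $n=1$, all $F_{a,J}$ vanish. Set $\varepsilon_1=\theta_1=1$, and add to the output one more embedding coordinate, $[i=1\text{ and }x_i\in L]$, read at the last position. This handles words of length one and leaves longer words unaffected. ∎

The margins $\theta_n$ can be extremely small, so the construction relies on exact arithmetic.

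## 5 Regular Languages Need Constant, Logarithmic or Polynomial Size

Let $\mathrm{size}_L(n)$ be the least size of a one-layer transformer that is correct on $\Sigma^n$. All its parameters may now depend on $n$. Call $L$ *letter-aperiodic* if, for all words $u,v$ and every letter $a$, the sequence $[ua^mv\in L]$ is eventually constant in $m$.

**Theorem 14.** *Let $L$ be a padded regular language.*

1. *If $L$ is swappable and letter-aperiodic, then it is a skeleton language and $\mathrm{size}_L(n)=O(1)$.*
2. *If $L$ is swappable but not letter-aperiodic, then $\mathrm{size}_L(n)=\Theta(\log n)$.*
3. *If $L$ is not swappable, then $\mathrm{size}_L(n)$ is $\Omega(\sqrt n)$ and $O(n)$.*

*Given a deterministic automaton for $L$, the case can be determined in polynomial time.*

**Corollary 15.** *A padded regular language is recognized by a one-layer transformer if and only if it is a skeleton language.*

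Here are some examples.

| Padded language | Size |
|---|---|
| The last letter is $a$ (flip-flop); some $a$ precedes some $b$; the tenth letter is $a$ | $O(1)$ |
| PARITY; the word problem of a nontrivial finite abelian group | $\Theta(\log n)$ |
| $abc$ is a subsequence; $(ab)^*$; the word problem of a finite non-abelian group | $n^{\Theta(1)}$ |

**Remark 16.** Smooth activations add no padded regular language at constant size. Replace $\mathcal N$ by any function definable in an o-minimal expansion of the reals. This covers sigmoid, GELU and layer normalization (Speissegger, 1999).

The sums of Lemma 4 then give a representation by a definable set $A$. Such a set shatters boundedly many points and meets every line in a bounded number of intervals (van den Dries, 1998, Chapters 3 and 5). By Lemma 5, $L$ is swappable. For $m\ge2k$, the words $ua^mv$ share a skeleton, and $T_N$ maps their counts affinely into a line. So $[ua^mv\in L]$ changes value boundedly many times, and we are in case 1.

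### 5.1 Proof of Theorem 14

Let the minimal automaton of $L$ have $\nu$ states, and put $q=\nu!$. Every sequence $[ua^mv\in L]$ has period $q$ from $m=\nu$ on.

*Upper bounds.* Suppose $L$ is $k$-swappable. By Lemma 3 and periodicity, membership depends only on $\mathrm{skel}_k(x)$, the numbers $\min(m_a,\nu)$, and the counts modulo $q$. The first two are determined by $\mathrm{skel}_{k+\nu}(x)$. If $L$ is letter-aperiodic, the residues are not needed, and case 1 follows from Theorem 6.

In case 2, run the construction of Section 4 in parallel for all $(k+\nu)$-skeletons. After rescaling by $1/\theta_n$, this gives the indicator of each skeleton at constant size. One more head, with uniform attention, gives the counts.

We reduce a count $z$ modulo $q$ by long division. For $j=\lceil\log_2n\rceil,\dots,0$, subtract $q2^j[z\ge q2^j]$ from $z$. On integers, $[z\ge t]=\mathrm{ReLU}(z-t+1)-\mathrm{ReLU}(z-t)$, so this takes $O(\log n)$ gates. A fixed finite table then gives the answer.

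For any regular language, one uniform head of dimension $O(n)$ passes all the bits $[x_i=a]$ to $\mathcal N$. The network then simulates the automaton with $O(n)$ gates.

*Lower bound in case 2.* Choose $u,v,a$ such that $G(m)=[ua^mv\in L]$ is not eventually constant. Put $n'=n-|u|-|v|$ and $f(z)=[uzv\in L]$ for $z\in\{\square,a\}^{n'}$. We have $G(m)\ne G(m+1)$ for all large $m$ in some residue class modulo $q$. With $B\sim\mathrm{Bin}(n'-1,1/2)$,

$$
as(f)=n'\Pr\bigl[G(B)\ne G(B+1)\bigr]\ge n'\bigl(1/q-o(1)\bigr).
$$

We now follow the argument of Kozachinskiy, Steifer and Wałęga. If a transformer of size $S$ is correct on $\Sigma^n$, Lemma 4 shows that $f$ is determined by the signs of $2^{O(S)}$ polynomials of degree $O(S)$ in the bits of $z$. The sign of $P$ is determined by $[P\ge0]$ and $[-P\ge0]$. Theorem 2 and a union bound give $as(f)\le2^{O(S)}\sqrt n$. Hence $S=\Omega(\log n)$.

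*Lower bound in case 3.* For every $k$ there are blank-free words $u,v$ and letters $a,b$ that violate $k$-swappability. Let $\gamma$ be the size of the transition monoid of the automaton. Any word can be shortened to length below $\gamma$, by deleting factors, without changing its action on the states.

Keep the last $k$ occurrences of $a$ in $u$ and the first $k$ in $v$, and shorten each remaining piece. The violation persists. Now $|u|,|v|\le(k+1)\gamma$, and all $a$-free factors of $u$ and $v$ have length below $\gamma$.

Given a large $n$, take the largest $k$ with $n\ge2(k+1)\gamma+k(\gamma+3)$, so that $k=\Omega(n)$. Consider a transformer of size $S$ that is correct on $\Sigma^n$. By Lemma 10 with $M=1$, its set $A$ shatters $k$ points. Lemma 4 and (1) give $k=O(S^2+S\log k)$. Hence $S=\Omega(\sqrt n)$.

*Deciding the case.* First minimize the automaton. Then $L$ is letter-aperiodic exactly when no letter has a cycle of length at least two on the states.

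Also, $L$ is swappable exactly when it is $\nu^2$-swappable. To see this, take a violation with $k=\nu^2$. The run on $u$ repeats a state around a factor containing $a$. The two runs on $v$, following $uab$ and $uba$, repeat a pair of states around such a factor. Pumping these factors gives violations for every $k$.

A violation with $k=\nu^2$ can be found by graph search on states and on pairs of states, each extended by a counter of $a$'s capped at $\nu^2$. These graphs have polynomial size. ∎

## Appendix A. Proof of Lemma 11

We use induction on the dimension of a linear space containing all the $Q_N$. If infinitely many of them are zero, take these as the subsequence and put $t=0$.

Otherwise, discard the zero ones and scale the others to unit norm, which preserves signs. Pass to a subsequence converging to a polynomial $R_1\ne0$. Write $Q_N=c_NR_1+Q_N'$, with $Q_N'$ in a fixed complement of the line spanned by $R_1$. The induction hypothesis for $(Q'_N)$ gives a further subsequence and polynomials $R_2,\dots,R_t$.

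If $R_1(z)\ne0$, then $Q_N(z)\to R_1(z)$, so their signs eventually agree. If $R_1(z)=0$, then $Q_N(z)=Q_N'(z)$ for all $N$, and the eventual sign is given by $R_2,\dots,R_t$. ∎
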